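# A sharp connectivity threshold governs selectivity polarization in sparse random matching networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Gelastopoulos (2026), members of two groups adjust their selectivity to reach a target matching rate. If everyone meets everyone frequently, a tiny imbalance makes one group far more selective than the other. We ask how many acquaintances this effect requires. We consider random bipartite networks of mean degree λ, with independent targets drawn from a common distribution with finite mean, in the limit of large populations and frequent encounters. For every such distribution we prove that there is a single finite threshold λ\*. Above it, the total matching rate has a corner at equal group sizes, and below it there is none. If the distribution has no atoms, the same threshold decides whether an arbitrarily small relative difference, in group sizes or in targets, opens a non-vanishing gap in selectivity between the groups. The threshold is 2*e* for exponential targets and, for the corner, *e* for equal targets. The main step is a new monotonicity inequality for maximum-weight independent sets of random bipartite graphs.

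## 1 Introduction

People who match repeatedly often do so within a small circle. A freelancer works with a handful of clients, and a buyer knows a few suppliers. Such a market can be very large, and encounters in it very frequent, even though each participant sees only a few members of the other side.

Gelastopoulos (2026) showed that repeated matching can turn nearly identical goals into very different behavior. His agents become more selective when they match more often than they wish, and less selective otherwise. Everyone meets every member of the other group. The group with the smaller total demand ends up highly selective, and the roles reverse abruptly when the two totals cross.

This reversal rests on accounting. Both groups receive the same number of matches, so any excess demand must be absorbed by agents who accept everyone and still fall short. In a sparse network, however, a positive fraction of *both* groups falls short even at exact balance, because of local shortages. These agents might absorb a small imbalance without anyone else noticing. We therefore ask: **how many acquaintances do people need before a tiny imbalance polarizes the two groups?**

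It is not clear that the answer is a single number. More acquaintances give a disturbance more routes along which to spread. They also give more agents enough spare options to be unaffected by it. With heterogeneous targets, polarization could conceivably appear, disappear and reappear as the network becomes denser.

Our main result rules this out for large sparse random networks with frequent encounters and independent, identically distributed targets of finite mean. The market's sensitivity to imbalance is a non-decreasing function of the mean degree, and it becomes positive at a finite threshold. For targets without atoms we also identify who becomes selective. Below the threshold, individuals differ sharply in behavior, but a small imbalance leaves the two groups almost alike. Above it, the gap between the groups stays bounded away from zero however small the relative imbalance is.

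### 1.1 Relation to the matching literature

With frequent encounters, the equilibrium approximately solves a maximum-weight independent set problem. This is an instance of exponential penalization in linear programming (Cominetti & San Martín, 1994), and it connects our question to optimization on sparse random graphs.

For unit weights, the transition at mean degree $e$ goes back to Karp and Sipser (1981); see also Bordenave, Lelarge, and Salez (2013). Coja-Oghlan et al. (2023) found two competing macroscopic states above $e$ in sparse square parity matrices, a close analogue of the reversal studied here.

The closest weighted result is that of Gamarnik, Nowicki, and Swirszcz (2006). They studied the symmetric form of our recursion (7) and showed that, for exponential weights, it has no two-cycle exactly when the mean degree is at most $2e$. Leconte, Lelarge, and Massoulié (2013) gave a variational formula for maximum allocations with integer capacities. Thus the recursion and the constants $e$ and $2e$ are known. Those thresholds are obtained by reducing the recursion to a scalar equation, which is not possible for general weights. To our knowledge, monotonicity in the mean degree, and hence the existence of a single threshold for every weight distribution, is new.

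In stable matching, Kanoria, Min, and Qian (2021) asked how much connectivity is needed for the short-side advantage of Ashlagi, Kanoria, and Leshno (2017). With one extra agent, their threshold grows with the market. Our imbalance is a small fixed proportion of the population, and our threshold is a constant.

## 2 Main results

### 2.1 Model description

Agents are the vertices of a finite bipartite graph $G$, whose sides we call male and female. Acquainted agents, written $v\sim w$, meet at rate $K$. Agent $v$ has a target $c_v>0$ and an acceptance probability $a_v\in[0,1]$, and matches at rate $m_v=Ka_v\sum_{w\sim v}a_w$. The dynamics are

$$
\frac{da_v}{dt}=\begin{cases}g_v(m_v),&a_v<1,\\ \min\{g_v(m_v),0\},&a_v=1,\end{cases}\tag{1}
$$

where $g_v$ is Lipschitz and $g_v(x)$ has the sign of $c_v-x$. On a complete bipartite graph this is the model of Gelastopoulos (2026), and we understand solutions in the same Carathéodory sense.

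The network is random. The numbers of males and females are independent Poisson variables with means $n\lambda_1$ and $n\lambda_2$, where

$$\lambda_1=\lambda e^{h},\qquad \lambda_2=\lambda e^{-h}.$$

Each male–female pair is acquainted independently with probability $1/n$. Thus $h$ measures the imbalance, and $\lambda$ is the mean number of acquaintances at balance. Targets are independent copies of a positive random variable $c$ with $\bar c=\mathbb Ec<\infty$.

At an equilibrium we record the total matching rate and the *selectivity exponents*,

$$R=K\sum_{\text{edges }vw}a_va_w,\qquad s_v=\frac{\log(1/a_v)}{\log K}.$$

An exponent near 1 means that the acceptance probability is $K^{-1+o(1)}$. We call such an agent highly selective. An exponent near 0 means that it is $K^{-o(1)}$.

All limits are taken as $n\to\infty$ with $K=K_n\to\infty$ at an arbitrary speed. They hold for any choice of equilibrium.

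### 2.2 Analytical results

We first note that equilibria describe the long run on any network.

**Proposition 2.1 (Convergence).** *On every finite network, (1) has an equilibrium, and every trajectory approaches the set of equilibria.*

If everyone met everyone, $R/n$ would converge to the smaller total demand, $\lambda\bar c\,e^{-|h|}$. The corner at $h=0$ marks the reversal of roles. Our main theorem says when this corner survives.

**Theorem 2.2 (Sharp threshold).** *For every target distribution on $(0,\infty)$ with finite mean, $R/n$ converges in probability to a constant $F(\lambda,h)$, and*

$$F(\lambda,h)=F(\lambda,0)-J(\lambda)\,|h|+o(|h|)\qquad\text{as }h\to0 .$$

*The function $J$ is non-decreasing, vanishes for $\lambda<1$, and satisfies $J(\lambda)/\lambda\to\bar c$ as $\lambda\to\infty$. Consequently there is $\lambda_*\in[1,\infty)$ such that $J=0$ on $(0,\lambda_*)$ and $J>0$ on $(\lambda_*,\infty)$.*

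We now turn to behavior. A set of agents is *independent* if no two of them are acquainted. If the target distribution has no atoms, there is almost surely a unique independent set $I^*$ with the largest total target.

**Theorem 2.3 (Selectivity polarization).** *Suppose in addition that the target distribution has no atoms, and fix $\lambda$.*

*(a) For all $h$ outside a countable set, and every $\eta>0$, the expected number of agents with $|s_v-\mathbf 1\{v\notin I^*\}|>\eta$ is $o(n)$. The fractions of males and of females in $I^*$ converge in probability to constants $p(\lambda,h)$ and $p(\lambda,-h)$.*

*(b) The function $p(\lambda,\cdot)$ is non-decreasing. Its right and left limits at $0$, denoted $p_+$ and $p_-$, satisfy*

$$p_+=p_-\ \text{ if }\lambda<\lambda_*,\qquad p_+>p_-\ \text{ if }\lambda>\lambda_* .$$

*As $\lambda\to\infty$, $p_+\to1$ and $p_-\to0$.*

So the highly selective agents are essentially those outside $I^*$. Under a tiny imbalance, they make up a fraction $1-p_+$ of the larger group and $1-p_-$ of the smaller one. Complete separation of the groups is recovered as $\lambda\to\infty$.

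### 2.3 Solvable cases

**Proposition 2.4 (Threshold values).** *Suppose that $c$ is geometric on $\{1,2,\dots\}$, with $\mathbb P(c>k)=q^k$ and $0\le q<1$, or that $c$ is exponential, in which case set $q=1$. Then*

$$\lambda_*=(1+q)e .$$

*For $\lambda>\lambda_*$ we have $J(\lambda)=2(1+q)\bar c\,u$, where $u>0$ is the unique solution of*

$$\frac{u}{\sinh u}\,e^{u\coth u}=\frac{\lambda}{1+q}.\tag{2}$$

*In the exponential case, $p_\pm=2u(\coth u\pm1)/\lambda$ for $\lambda>2e$. For $\lambda\le2e$, both equal the solution of $p=e^{-\lambda p/2}$.*

The case $q=0$ is that of equal targets. For exponential targets and a vanishingly small imbalance, the formulas give the following shares of highly selective agents.

| Mean number of acquaintances | Larger group | Smaller group |
|---|---|---|
| 5 | 62% | 62% |
| 6 | 34% | 86% |
| 10 | 4% | 99% |

### 2.4 Extension to differences in targets

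The same threshold applies when the groups differ slightly in their goals. Take $h=0$ and multiply every male target by $1+\varepsilon$. Using the original targets as weights, measure the selectivity gap by

$$\Delta=\frac1{n\lambda\bar c}\Big(\sum_{v\text{ female}}c_vs_v-\sum_{v\text{ male}}c_vs_v\Big).$$

**Proposition 2.5.** *Under the assumptions of Theorem 2.3, there is a constant $\Delta_0(\lambda)$ such that $\lim_{\varepsilon\downarrow0}\limsup_n\mathbb E|\Delta-\Delta_0|=0$. It is zero for $\lambda<\lambda_*$ and positive for $\lambda>\lambda_*$.*

## 3 Proofs of mathematical results

We first reduce the problem to independent sets and derive a recursion for the value of one additional agent. The monotonicity inequality is proved in Section 3.4.

### 3.1 Preliminaries

Write $c(I)=\sum_{v\in I}c_v$, and let $W=W(G)$ be the maximum of $c(I)$ over independent sets. The *gain* of agent $v$ is

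$$X_v(G)=W(G)-W(G-v)=(c_v-S_v)_+,\qquad S_v=W(G-v)-W(G-v-N(v)),\tag{3}$$

where $N(v)$ is the set of acquaintances of $v$. Note that $S_v\ge0$ does not depend on $c_v$. The first lemma is a form of the complements and substitutes property of Shapley (1962).

**Lemma 3.1.** *The gain $X_v$ does not decrease when agents on the side of $v$ are added or have their targets raised. The same holds when agents on the other side are removed or have their targets lowered.*

*Proof.* Treat absent agents as having target $0$, and let $v$ be male. By (3) we may keep $c_v$ fixed. Suppose $c'\ge c$ on males and $c'\le c$ on females. Let $I$ be optimal for $c$ in $G$, and $I'$ optimal for $c'$ in $G-v$.

Form $U$ by taking their union on males and their intersection on females, and form $U'$ the other way round. Both sets are independent, and $v\notin U'$. Checking agent by agent gives $c'(U)+c(U')\ge c(I)+c'(I')$. Hence $W'(G)+W(G-v)\ge W(G)+W'(G-v)$, where $W'$ is the optimum for $c'$. ∎

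**Lemma 3.2.** *The ratio $W/n$ converges in $L^1$ to a constant. This remains true if the groups have different target distributions on $[0,\infty)$ with finite means.*

*Proof.* We use the following theorem (Elek & Lippner, 2010; see also Nguyen & Onak, 2008). Along a sequence of bounded-degree graphs in which the frequencies of all finite rooted neighborhoods converge, the matching number per vertex converges. Interlacing two sequences shows that the limit depends only on the limiting frequencies.

Changing targets changes $W$ by at most the sum of the absolute changes. So, with an arbitrarily small $L^1$ error in $W/n$, we may delete agents of large degree and round targets to finitely many positive multiples of one unit. Take that unit to be 1, and replace each agent $v$ by $c_v$ copies with the same acquaintances. By König's theorem, $W$ is the number of vertices of the new graph minus its matching number.

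The new graph has bounded degree. Its neighborhood frequencies converge in probability, by the standard local convergence of $G$ to a two-type Poisson branching tree. So $W/n$ converges in probability to a constant. Finally, $W\le\sum_vc_v$ gives uniform integrability. ∎

Let $B_n(\lambda_1,\lambda_2)=\mathbb EW/n$ and $B=\lim B_n$. A *fresh* agent is an additional agent with an independent target and independently drawn acquaintances. Let $X_1^n$ and $X_2^n$ be the gains of a fresh male and a fresh female.

Because the populations are Poisson, an expected sum over males equals $n\lambda_1$ times the corresponding expectation for a fresh male, and likewise for females. For the same reason,

$$\partial_jB_n=\mathbb EX_j^n\in[0,\bar c].$$

By Lemma 3.1, $X_j^n$ is stochastically non-decreasing in $\lambda_j$ and non-increasing in the other parameter. Hence $B$ is Lipschitz and convex in each variable.

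Call a parameter pair *regular* if both partial derivatives of $B$ exist there. At a regular pair, convexity gives $\partial_jB_n\to\partial_jB$ and

$$\lim_{\epsilon\downarrow0}\limsup_{n}\big[\partial_jB_n(\lambda_j+\epsilon)-\partial_jB_n(\lambda_j-\epsilon)\big]=0,\tag{4}$$

with the other parameter held fixed.

**Lemma 3.3.** *For each $\lambda$, all but countably many $h$ are regular.*

*Proof.* If $\lambda_1<t<\lambda_1'$ and $\lambda_2\ge\lambda_2'$, then $\partial_1B_n(t,\lambda_2)\le\partial_1B_n(t,\lambda_2')$. By convexity, the one-sided derivatives of the limit satisfy

$$\partial_1^+B(\lambda_1,\lambda_2)\le\partial_1^-B(\lambda_1',\lambda_2').\tag{5}$$

So the open intervals $(\partial_1^-B,\partial_1^+B)$ for different $h$ are disjoint, and only countably many are non-empty. The same holds for $\partial_2$. ∎

### 3.2 General properties of the equilibrium

A state is an equilibrium exactly when $m_v\le c_v$ for all $v$, with equality whenever $a_v<1$.

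*Proof of Proposition 2.1.* The function

$$\Psi(a)=K\sum_{\text{edges }vw}a_va_w-\sum_vc_v\log a_v$$

has compact sublevel sets in the cube $0<a_v\le1$. It is convex in the variables $\log a_v$, with partial derivatives $m_v-c_v$. So it has minimizers, and they are exactly the equilibria.

Along a trajectory, all $a_v$ are positive at positive times. For almost every such time, $d\Psi/dt=-D(a)$, where $D=\sum_v(c_v-m_v)\dot a_v/a_v$ and $\dot a_v$ is given by (1). The function $D$ is non-negative and lower semicontinuous, and it vanishes only at equilibria. It is therefore bounded away from zero on each compact set $\{\min\Psi+\eta\le\Psi\le1/\eta\}$. Hence $\Psi$ decreases to its minimum, which proves the claim. ∎

Call a random independent set $I$ *near-optimal* if $\mathbb E[W-c(I)]=o(n)$.

**Lemma 3.4.** *Let $C=\sum_vc_v$. Then $\mathbb E|R-(C-W)|=o(n)$. Moreover, there is a near-optimal set $I$ such that $z_v=\mathbb P(v\in I\mid G)$ satisfies*

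$$\mathbb E\sum_vc_v\,|z_v-(1-s_v)|=o(n).$$

Here and below, conditioning on $G$ includes the targets and the chosen equilibrium.

*Proof.* Let $\mathcal E$ be the edge set. The edge $vw$ carries matches at rate $m_{vw}=K^{1-s_v-s_w}$. Every edge has an endpoint outside an optimal independent set, so $R\le C-W$. Since $m_v=c_v$ whenever $s_v>0$, and $-x\log x\le1$,

$$\sum_vc_vs_v=\sum_{vw\in\mathcal E}m_{vw}\Big(1-\frac{\log m_{vw}}{\log K}\Big)\le R+\frac{|\mathcal E|}{\log K}.$$

Put $\tau=\log\log K/\log K$ and $L=\{v:c_v>\log K\}$. If $v\sim w$ and $v\notin L$, then $m_{vw}\le\log K$, so $s_v+s_w\ge1-\tau$.

Draw $\Theta$ uniformly from $(0,1)$. Let $I$ consist of the males outside $L$ with $s_v+\tau<\Theta$ and the females outside $L$ with $s_v+\tau<1-\Theta$. This set is independent, and $z_v\ge1-s_v-\tau-\mathbf 1_L(v)$ for every $v$. With $\rho=\tau C+c(L)+|\mathcal E|/\log K$, we get

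$$W\ \ge\ \sum_vc_vz_v\ \ge\ \sum_vc_v\big(1-s_v-\tau-\mathbf 1_L(v)\big)\ \ge\ C-R-\rho\ \ge\ W-\rho.\tag{6}$$

Each gap in (6) is at most $\rho$. The second inequality holds term by term, so $\sum_vc_v|z_v-(1-s_v)|\le2\rho$. Since $K\to\infty$, we have $\mathbb E\rho=o(n)$. ∎

### 3.3 The gain of a fresh agent

A *tail function* is an integrable function $\nu(x)=\mu_\nu((x,\infty))$, $x\ge0$, where $\mu_\nu$ is a finite measure on $(0,\infty)$. Let $S(\nu)$ be the sum of the points of a Poisson process with intensity $\mu_\nu$, independent of $c$. Define

$$(T\nu)(x)=\mathbb P\big(c-S(\nu)>x\big).$$

**Proposition 3.5.** *At a regular pair, the conditional law of $X_j^n$ given $G$ converges weakly, in probability, to the deterministic law of a variable $X_j$. Put $\nu_j(x)=\lambda_j\mathbb P(X_j>x)$. For a fresh male, $S_v$ converges in law to $S(\nu_2)$, and symmetrically for a fresh female. Hence*

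$$\nu_1=\lambda_1T\nu_2,\qquad\nu_2=\lambda_2T\nu_1.\tag{7}$$

*Proof.* Fix $x\ge0$ and let $Y_x=\mathbb E[(X_2^n-x)_+\mid G]$. By (3), this is the conditional mean gain of a fresh female whose target is reduced to $(c-x)_+$. Add a Poisson$(\epsilon n)$ number of such females, one at a time, to obtain $G'$. Set

$$Z=\frac{\mathbb E[W(G')-W(G)\mid G]}{\epsilon n}.$$

By Lemma 3.1, each newcomer gains at least what she would gain if added alone, so $Z\ge Y_x$. She gains at most what she would gain if all other newcomers were present with unreduced targets. Since $y\mapsto(y-x)_+$ is non-decreasing and 1-Lipschitz,

$$\mathbb E|Z-Y_x|\le\partial_2B_n(\lambda_1,\lambda_2+\epsilon)-\partial_2B_n(\lambda_1,\lambda_2).$$

By Lemma 3.2, $Z$ converges in $L^1$ to a constant for each $\epsilon$. By (4), so does $Y_x$. These functionals determine a law on $[0,\infty)$, and all our laws are stochastically dominated by that of $c$. This proves the first claim for $j=2$, and the case $j=1$ is symmetric.

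Now take a fresh male $v$ and let $G_0=G-N(v)$. By Poisson thinning, $G_0$ is a market with parameters $(\lambda_1,\lambda_2-\lambda_2/n)$. The graph $G$ arises from it by adding a Poisson$(\lambda_2)$ number of fresh females.

By Lemma 3.1, $S_v=W(G)-W(G_0)$ lies between the sum of their separate gains on $G_0$ and the sum of their gains in $G$. The expected difference between these two sums is

$$\lambda_2\big[\partial_2B_n(\lambda_1,\lambda_2)-\partial_2B_n(\lambda_1,\lambda_2-\lambda_2/n)\big],$$

which tends to zero by (4).

Given $G_0$, the separate gains are independent and identically distributed. The laws of $G_0$ and $G$ are at total variation distance $o(1)$, so the first claim applies to $G_0$. Thus $S_v$ converges in law to $S(\nu_2)$. Equation (7) follows from (3). ∎

By dominated convergence, $\int\nu_j=\lambda_j\partial_jB$ at regular pairs. For fixed $\lambda$, Lemma 3.1 shows that $X_1$ is stochastically non-decreasing in $h$, and symmetry gives $\nu_2(h)=\nu_1(-h)$. In particular,

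$$\nu_1\text{ is non-decreasing in }h,\qquad\nu_2\text{ is non-increasing in }h,\qquad\nu_1\ge\nu_2\text{ for }h\ge0.\tag{8}$$

Let $X_\pm$ be the weak limits of $X_1$ as $h\to0^\pm$ through regular values, and put $\nu_\pm(x)=\lambda\mathbb P(X_\pm>x)$. Compound Poisson laws are continuous under these limits, so

$$\nu_+\ge\nu_-,\qquad\nu_\pm=\lambda T\nu_\mp.\tag{9}$$

### 3.4 Monotonicity in the number of acquaintances

For a tail function $\omega$, define

$$(A_\omega f)(x)=\int_{(x,\infty)}f(y-x)\,\mu_\omega(dy).$$

This operator preserves non-negativity, and $A_\omega1=\omega$. It is symmetric for the Lebesgue inner product on $(0,\infty)$, because

$$\langle g,A_\omega f\rangle=\int\mu_\omega(dy)\int_0^yg(x)f(y-x)\,dx .$$

The same formula shows that it respects almost-everywhere equality.

The difference between two solutions of (7) satisfies an exact linear system.

**Lemma 3.6.** *Let $(\nu_1,\nu_2)$ and $(\nu_1+\phi_1,\nu_2-\phi_2)$ be pairs of tail functions solving (7) at $(\lambda,h)$ and $(\lambda,h+\delta)$, where $\delta\ge0$ and $\phi_1,\phi_2\ge0$. Define*

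$$\omega_1=\int_0^1\lambda e^{h+\theta\delta}\,T(\nu_2-\theta\phi_2)\,d\theta,\qquad\omega_2=\int_0^1\lambda e^{-h-\theta\delta}\,T(\nu_1+\theta\phi_1)\,d\theta .$$

*Then $\omega_1\ge\nu_1$, $\omega_2\le\nu_2$, and almost everywhere*

$$\phi_1=A_{\omega_1}(\delta+\phi_2),\qquad\phi_2=A_{\omega_2}(\delta+\phi_1).\tag{10}$$

*If $c$ has no atoms, (10) holds at every $x\ge0$.*

*Proof.* Let $\nu+\theta f$, $0\le\theta\le1$, be a segment between two tail functions. Let $\sigma$ be the signed measure with tail $f$, and put $V=c-S(\nu+\theta f)$. Differentiating the Poisson expectation with respect to its intensity gives

$$\frac d{d\theta}T(\nu+\theta f)(x)=-\int\sigma(dy)\,\mathbb P(x<V\le x+y)=-\big(A_{T(\nu+\theta f)}\tilde f\big)(x),$$

where $\tilde f(y)=\sigma([y,\infty))$. The functions $f$ and $\tilde f$ differ on a countable set. In our application they agree everywhere if $c$ has no atoms, since solutions of (7) are then continuous.

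Write $\omega_1^\theta$ for the integrand defining $\omega_1$. It runs from $\nu_1$ to $\nu_1+\phi_1$, and its derivative is $A_{\omega_1^\theta}(\delta+\tilde\phi_2)\ge0$. Integrating over $\theta$ proves the claims for $\omega_1$. The argument for $\omega_2$ is the same with the sign reversed. ∎

The next lemma is the heart of the proof. It does not follow by comparing the two operators, because ordered tails do not give ordered measures.

**Lemma 3.7.** *Let $\omega_1\ge\omega_2$ be tail functions and let $\delta>0$. If $\phi_1,\phi_2\ge0$ are bounded, integrable and satisfy (10), then $\int\phi_1\ge\int\phi_2$.*

*Proof.* Write $A_j=A_{\omega_j}$. Let $P^j_k$ be the alternating product of $k$ of these operators whose leftmost factor is $A_j$. Iterating (10) gives

$$\phi_j=\delta\sum_{k=1}^mP_k^j1+r_j^m ,$$

where the remainders are non-negative and satisfy $r_1^{m+1}=A_1r_2^m$ and $r_2^{m+1}=A_2r_1^m$. They decrease to limits with $\psi_1=A_1\psi_2$ and $\psi_2=A_2\psi_1$. By symmetry of the operators and (10),

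$$\langle\psi_1,\phi_2\rangle=\delta\!\int\!\psi_2+\langle\psi_2,\phi_1\rangle=\delta\!\int\!\psi_2+\delta\!\int\!\psi_1+\langle\psi_1,\phi_2\rangle .$$

All terms are finite, so $\psi_1=\psi_2=0$ almost everywhere. Therefore $\int\phi_j=\delta\sum_{k\ge1}\langle1,P_k^j1\rangle$. We compare the two series term by term.

The $k$-th term is the total mass of a measure $\Gamma_k^j$ on paths $(x_0,\dots,x_k)$, constructed as follows. Integrate $x_0$ against Lebesgue measure. Integrate $y_1,\dots,y_k$ alternately against $\mu_{\omega_1}$ and $\mu_{\omega_2}$, starting with $\mu_{\omega_j}$. Set $x_i=y_i-x_{i-1}$, and keep only paths whose coordinates are all positive.

For fixed $y_1,\dots,y_k$, the map $x_0\mapsto x_k$ preserves Lebesgue measure. Hence reversing the path exchanges $\Gamma_k^1$ and $\Gamma_k^2$ when $k$ is even, and preserves each of them when $k$ is odd. In particular, the even terms of the two series agree.

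Let $k$ be odd. Then $x_0+x_k$ is determined by the $y_i$, so $\{x_0=x_k\}$ is a null set. By reversal, half the mass lies on $\{x_k>x_0\}$, which is the event $\{y_k>x_0+x_{k-1}\}$. Integrating out $y_k$, whose measure is $\mu_{\omega_j}$, gives

$$\langle1,P_k^j1\rangle=2\int\omega_j(x_0+x_{k-1})\,d\Gamma_{k-1}^j .$$

Since $k-1$ is even, $\Gamma^1_{k-1}$ and $\Gamma^2_{k-1}$ are reversals of one another. They therefore have the same image under $x_0+x_{k-1}$. The inequality for this term now follows from $\omega_1\ge\omega_2$. ∎

Put $b(\lambda,h)=B(\lambda e^h,\lambda e^{-h})$.

**Proposition 3.8.** *For $0\le h<h'$, the difference $b(\lambda,h')-b(\lambda,h)$ is non-decreasing in $\lambda$.*

*Proof.* By Lemma 3.3 and Fubini's theorem, almost every $h$ has the property that $(\ell,h)$ is regular for almost every $\ell$. For such $h$, integrating the derivative of $B_n$ and using bounded convergence gives

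$$b(\lambda,h)=\int_0^\lambda\Big(\int\nu_1+\int\nu_2\Big)(\ell,h)\,\frac{d\ell}{\ell}.\tag{11}$$

Take two such values $0<h<h'$, and an $\ell$ at which both are regular. By (8), Lemma 3.6 applies and gives $\omega_1\ge\nu_1\ge\nu_2\ge\omega_2$. Lemma 3.7 then says that, between $h$ and $h'$, the integral $\int\nu_1$ rises by at least as much as $\int\nu_2$ falls. So the integrand in (11) is at least as large at $h'$ as at $h$. Continuity of $b$ extends the conclusion to all $0\le h<h'$. ∎

*Proof of Theorem 2.2.* By Lemmas 3.2 and 3.4, $R/n$ converges to

$$F(\lambda,h)=2\lambda\bar c\cosh h-b(\lambda,h).$$

The function $b$ is even and locally Lipschitz in $h$. Integrating the derivative of $B_n$ as above shows that $\partial_hb=\int\nu_1-\int\nu_2$ for almost every $h$. Thus the stated expansion holds with

$$J(\lambda)=\lim_{h\downarrow0}\frac{b(\lambda,h)-b(\lambda,0)}h=\int(\nu_+-\nu_-)=\lambda(\mathbb EX_+-\mathbb EX_-).\tag{12}$$

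By Proposition 3.8, $J$ is non-decreasing.

Next apply Lemma 3.6 with $\delta=0$ to the solutions $(\nu_-,\nu_+)$ and $(\nu_+,\nu_-)$. With $\phi=\nu_+-\nu_-$, it gives

$$\phi=A_\omega\phi,\qquad\omega=\lambda\int_0^1T(\nu_-+\theta\phi)\,d\theta\le\lambda.\tag{13}$$

Hence $\int\phi=\int\omega\phi\le\lambda\int\phi$, and $J=0$ for $\lambda<1$.

Finally, let $\lambda\to\infty$. We claim that $\mathbb EX_-\to0$. Otherwise $\mathbb EX_+\ge\mathbb EX_-\ge\eta>0$ along a sequence. Since $X_+$ is dominated by $c$, the probability $\mathbb P(X_+>\eta/2)$ stays bounded away from zero. Then $S(\nu_+)\to\infty$ in probability, so $\mathbb EX_-=\mathbb E(c-S(\nu_+))_+\to0$, a contradiction.

Letting $h\downarrow0$ in (11) gives $b(\lambda,0)=\int_0^\lambda(\mathbb EX_++\mathbb EX_-)\,d\ell$. The males form an independent set, so $b(\lambda,0)\ge\lambda\bar c$. By (12) and the claim,

$$\int_0^\lambda J(\ell)\,\frac{d\ell}\ell\ge\lambda\bar c-o(\lambda).$$

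Write $J(\lambda)=t\lambda\bar c$ with $0\le t\le1$. For $\ell\le\lambda$ we have $J(\ell)\le\min\{\ell\bar c,J(\lambda)\}$. The integral is therefore at most $\lambda\bar c\,(t-t\log t)$, which forces $t\to1$. ∎

### 3.5 Selectivity at equilibrium

Throughout this subsection $c$ has no atoms, so $I^*=\{v:X_v>0\}$ almost surely. By (3),

$$\mathbb P(0<X_j^n\le\eta\mid G)\le\sup_x\mathbb P(x<c\le x+\eta)\longrightarrow0\qquad\text{as }\eta\downarrow0.\tag{14}$$

The equilibrium provides only a near-optimal set. We therefore need what Aldous (2001) called asymptotic essential uniqueness.

**Lemma 3.9.** *At a regular pair, every near-optimal set $I$ satisfies $\mathbb E|I\triangle I^*|=o(n)$ and $\mathbb E\,c(I\triangle I^*)=o(n)$.*

*Proof.* Let $D$ contain each male with probability $\epsilon$, independently of everything else. Removing $D\setminus I$ leaves $I$ intact. Adding these males back one at a time and using Lemma 3.1, we get

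$$W(G)-c(I)\ge W(G)-W\big(G-(D\setminus I)\big)\ge\sum_{v\in D\setminus I}X_v(G-D+v).$$

Replacing each summand by $X_v(G)$ raises the expectation of the sum by at most

$$\mathbb E\sum_{v\in D}\big[X_v(G)-X_v(G-D+v)\big]=\epsilon n\lambda_1\big[\partial_1B_n(\lambda_1,\lambda_2)-\partial_1B_n((1-\epsilon)\lambda_1,\lambda_2)\big].$$

After this replacement, the expectation is $\epsilon\,\mathbb E\sum X_v(G)$, with the sum over males outside $I$. Divide by $\epsilon n$, let $n\to\infty$, and then let $\epsilon\downarrow0$ using (4). Together with the same argument for females, this gives $\mathbb E\sum_{v\notin I}X_v(G)=o(n)$.

By (14), it follows that $\mathbb E|I^*\setminus I|=o(n)$. Integrability of $c$ gives $\mathbb E\,c(I^*\setminus I)=o(n)$, and optimality gives $c(I\setminus I^*)\le c(I^*\setminus I)$. Since $c>0$ almost surely, also $\mathbb E|I\setminus I^*|=o(n)$. ∎

*Proof of Theorem 2.3.* (a) Let $h$ be regular. The claim about the exponents follows from Lemmas 3.4 and 3.9, using again that $\mathbb P(c\le x)\to0$ as $x\downarrow0$.

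Put $p(\lambda,h)=\mathbb P(c>S(\nu_2))$. By Proposition 3.5 and (14), a fresh male has positive gain with conditional probability converging in probability to $p$. So the expected number of males in $I^*$ is $n\lambda_1p+o(n)$.

For the second moment, add two fresh males $v$ and $w$. Adding $w$ can only raise the gain of $v$. It changes the probability that this gain is positive by $o(1)$, because the laws of $G$ and $G+w$ are at total variation distance $o(1)$. We may therefore use their separate gains, which are independent given $G$. Both belong to the optimal set with probability $p^2+o(1)$, so the variance is $o(n^2)$. The statement for females follows by symmetry.

(b) Monotonicity in $h$ follows from that of $X_1$. Since $c$ has no atoms,

$$p_\pm=\mathbb P(c>S(\nu_\mp))=\nu_\pm(0)/\lambda .$$

Also, $\phi=\nu_+-\nu_-$ is continuous. If $J=0$, then $\phi=0$ and $p_+=p_-$.

Conversely, suppose $p_+=p_-$. Evaluating (13) at $0$ gives $\int\phi\,d\mu_\omega=0$. For $0<\theta<1$, the intensity $(1-\theta)\mu_{\nu_-}+\theta\mu_{\nu_+}$ dominates a positive multiple of $\mu_{\nu_-}$. So the law of $S(\nu_-)$ is absolutely continuous with respect to that of $S(\nu_-+\theta\phi)$. By (9) and (13), $\mu_{\nu_+}$ is absolutely continuous with respect to $\mu_\omega$. Therefore

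$$\phi(x)^2=2\int_{(x,\infty)}\phi\,d(\mu_{\nu_+}-\mu_{\nu_-})\le2\int\phi\,d\mu_{\nu_+}=0,$$

and $J=0$. Thus $p_+>p_-$ exactly when $J>0$.

As $\lambda\to\infty$, Theorem 2.2 and (12) give $\mathbb EX_+=\mathbb E(c-S(\nu_-))_+\to\bar c$. Hence $S(\nu_-)\to0$ and $S(\nu_+)\to\infty$ in probability. This gives $p_+\to1$ and $p_-\to0$. ∎

*Proof of Proposition 2.5.* Let $\beta(\varepsilon)$ be the limit of $W/n$ in the perturbed market. It is convex, being a limit of maxima of affine functions of $\varepsilon$.

The proof of Lemma 3.4 applies to this market. It gives a near-optimal set $I$, with male and female parts $I_1$ and $I_2$, such that

$$n\lambda\bar c\,\Delta=\mathbb E[c(I_1)-c(I_2)\mid G]+o(n)\quad\text{in }L^1 .$$

The set $I$ is also a competitor at the perturbations $0$ and $2\varepsilon$. Hence, up to errors vanishing in $L^1$,

$$\frac{\beta(\varepsilon)-\beta(0)}\varepsilon\le\frac{c(I_1)}n\le\frac{\beta(2\varepsilon)-\beta(\varepsilon)}\varepsilon,\qquad\frac{(1+\varepsilon)c(I_1)+c(I_2)}n=\beta(\varepsilon).$$

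This proves convergence, with $\lambda\bar c\,\Delta_0=2\beta'(0^+)-\beta(0)$.

Suppose $J=0$. By (5) and (12), the pair $(\lambda_1,\lambda_2)=(\lambda,\lambda)$ is regular. Let $\varepsilon=\varepsilon_n\downarrow0$ slowly enough that $\mathbb E\,c(I_1)/n\to\beta'(0^+)$. Then $I$ is near-optimal in the unperturbed market. Lemma 3.9 and symmetry between the groups give $\beta'(0^+)=\beta(0)/2$, so $\Delta_0=0$.

Suppose $J>0$. For small regular $h>0$, couple the markets $(\lambda,h)$ and $(\lambda,0)$ so that the agents they do not share have expected total target $O(hn)$. Restrict the optimal set of the first market to the shared agents, and use it as a competitor in the second. Letting $n\to\infty$ and then $h\downarrow0$, Proposition 3.5 gives

$$\beta(\varepsilon)\ge(1+\varepsilon)w_++w_-,\qquad w_\pm=\lambda\,\mathbb E\big[c\,\mathbf 1\{c>S(\nu_\mp)\}\big].$$

Equality holds at $\varepsilon=0$ by continuity of $B$. Hence $\lambda\bar c\,\Delta_0\ge w_+-w_-$. This is positive, because $S(\nu_-)$ is stochastically smaller than $S(\nu_+)$ and $p_+>p_-$. ∎

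### 3.6 Threshold values

*Proof of Proposition 2.4.* In (3), $S_v$ is independent of $c_v$, and it is an integer in the geometric case. By memorylessness, a gain conditioned to be positive has the law of $c$. This form passes to the limit, so we may write

$$\nu_j(x)=(1+q)\,y_j\,\mathbb P(c>x),$$

and similarly $\nu_\pm$ with coefficients $y_\pm$.

For an independent copy $c'$ of $c$, we have $\mathbb P(c\le c')=1/(1+q)$. Memorylessness then gives $\mathbb P(c>S(\nu_j))=e^{-y_j}$. With $\kappa=\lambda/(1+q)$, equations (7) and (9) become

$$y_1=\kappa e^{h-y_2},\qquad y_2=\kappa e^{-h-y_1},\qquad y_\pm=\kappa e^{-y_\mp}.$$

Suppose $y_+-y_-=2u>0$. Then $y_+/y_-=e^{2u}$, so $y_\pm=u(\coth u\pm1)$, and $\kappa=y_+e^{y_-}$ is equation (2). The left side of (2) has logarithmic derivative $1/u-u/\sinh^2u>0$ and increases from $e$ to $\infty$. Thus $\kappa>e$ and $u$ is uniquely determined.

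Suppose instead that $y_+=y_-=y$, so $\kappa=ye^y$. For regular $h>0$ we have $y_1\ge y_2$ and

$$\log y_1-\log y_2=2h+y_1-y_2>y_1-y_2 .$$

This forces $y_2<1$. Letting $h\downarrow0$ gives $y\le1$, so $\kappa\le e$.

Hence $J>0$ exactly when $\kappa>e$. The formulas follow from (12) and, in the exponential case, from $p_\pm=2y_\pm/\lambda$. ∎

## 4 Discussion

We have shown that the abrupt reversal found by Gelastopoulos (2026) does not require everyone to meet everyone. In a large random market with frequent encounters, a finite mean number of acquaintances is enough. For every target distribution with finite mean, once the reversal has appeared, raising the mean degree cannot remove it.

For targets without atoms, the results separate two effects that coincide in a fully connected market. Frequent encounters split individuals sharply into two types on both sides of the threshold. Connectivity decides whether a tiny imbalance aligns this split with group membership. With exponential targets, a market with five acquaintances per person shows almost no gap between nearly identical groups, while one with ten shows almost complete separation.

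Several limitations should be kept in mind. We send the imbalance to zero after the population and encounter rate have gone to infinity, and we do not estimate the rounding of the transition at finite $K$. For targets with atoms we obtain the corner in the matching rate, but we do not determine individual selectivities. The Poisson degree distribution is used in an essential way in Lemma 3.6. Outside the solvable cases, we do not give a formula for $\lambda_*$, decide what happens at $\lambda_*$ itself, or show that the gap opens continuously. It also remains open whether $\lambda_*\ge e$ for every distribution, which would mean that diversity of goals can only delay polarization.
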